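\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}

\title{Near-Optimal Online Learning for Uninformed and Informed Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies online learning in episodic Markov games against an arbitrary opponent, with the Nash value as the benchmark. We first consider uninformed games, in which the opponent's actions are hidden. With $S$ states, $A$ learner actions, horizon $H$ and $K$ episodes, the best known regret is $\tilde O(H^{3/2}S\sqrt{AK})$, attained in exponential time, and the best known lower bound is $\Omega(H\sqrt{SAK})$. We close this gap: the minimax regret is $\tilde\Theta(HS\sqrt{AK})$ for $K\ge S^4A$. For smaller $K$ we show that a $K^{2/3}$ rate is unavoidable. We also give a polynomial-time algorithm with regret $\tilde O((HS)^{3/2}\sqrt{AK})$, improving on the $K^{2/3}$ rate of earlier efficient methods. Finally, for informed games, in which the opponent's $B$ actions are observed, we show that the minimax regret for large $K$ is $\tilde\Theta(H\sqrt{SA\min\{B,S\}K})$. Our upper bounds treat the states as tasks that share one hidden representation, the value function, and control all of them jointly.
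\end{abstract}

\section{Introduction}

Online learning in a Markov game is the problem of acting in an unknown environment that another agent also controls. The other agent may change its behavior at any time, and its actions are often invisible. Competing with the best fixed policy is exponentially hard in this setting \citep{tian2021}. The usual goal is therefore to earn the Nash value, which a learner who knew the game could guarantee.

The cost of reaching this goal has remained open. For \emph{uninformed} games, where the opponent's actions are hidden, \citet{tian2021} gave an efficient algorithm with regret of order $K^{2/3}$. Recently, \citet{liu2026b} obtained regret $\tilde O(H^{3/2}S\sqrt{AK})$ by maintaining $\exp(\tilde O(S))$ candidate value functions.\footnote{$S$ counts the states of all $H$ layers together. $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide logarithmic factors.} They left two questions. Can the $\sqrt{HS}$ gap to the lower bound $\Omega(H\sqrt{SAK})$ be closed? Can $\sqrt K$ regret be achieved in polynomial time?

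Our starting point is the analysis of multi-task linear bandits by \citet{hu2021}. When many tasks share a hidden representation, they bound the errors of all tasks with a single exponential supermartingale, pay once for covering the shared object, and require optimism only in aggregate. A Markov game has the same structure. Each state is a bandit task, the value function is the shared representation, and the action to play at a state is that task's own parameter.

First, we answer both questions for uninformed games. A joint confidence bound over all states yields regret $\tilde O(HS\sqrt{AK})$, and we prove a lower bound of
\[
\tilde\Omega\Big(H\min\big\{K,\ (SA)^{1/3}K^{2/3},\ S\sqrt{AK}\big\}\Big).
\]
Thus the extra $\sqrt H$ in the earlier bound can be removed, and the extra $\sqrt S$ cannot. We then give a polynomial-time algorithm with regret $\tilde O((HS)^{3/2}\sqrt{AK})$. It lets the value estimates of individual states fall below the truth, and tracks their accuracy only through one potential shared by all states. Its regret exceeds the minimax rate by a factor $\sqrt{HS}$, which we have not been able to remove.

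Second, we consider \emph{informed} games, where the opponent has $B$ actions and the learner observes them. We give a polynomial-time algorithm with regret $\tilde O(H\sqrt{SABK})$. Our lower bound also applies here, and it shows that the product $AB$ is necessary for $B\le S$. Once $B\ge S$, observing the opponent does not improve the minimax rate for large $K$.

\section{Preliminaries}

\subsection{Episodic Markov Games}

The state space $\cS$ has $S$ elements and is partitioned into layers $\cS_1=\{s_1\},\cS_2,\dots,\cS_H$. We add a terminal layer $\cS_{H+1}=\{\bot\}$, on which every value function is zero. The learner has an action set $\cA$ of size $A\ge2$, and the opponent has $B$ actions. Playing $(a,b)$ at $s\in\cS_h$ produces an \emph{outcome} $o=(r,s')$, drawn from an unknown distribution $P(\cdot\mid s,a,b)$, with $r\in[0,1]$ and $s'\in\cS_{h+1}$. The learner can replace each reward by a Bernoulli variable with the same mean. We therefore assume that $o\in\cO_h:=\{0,1\}\times\cS_{h+1}$.

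In episode $k\in[K]$ the learner chooses a Markov policy $\mu_k$. The opponent, who knows the game, the past and $\mu_k$, chooses a Markov policy $\nu_k$. The learner observes its own actions and the outcomes. In an informed game it also observes the opponent's actions. From the learner's side, episode $k$ is played in the MDP
\[
q_k(o\mid s,a)=\sum_b\nu_k(b\mid s)P(o\mid s,a,b).
\]
We write $\E_k$ for expectation given the past, $\mu_k$ and $\nu_k$. The total reward of episode $k$ is $G_k$, and $J_k=\E_kG_k$.

\subsection{Nash Value and Regret}

The Nash value $V^*$ and the empirical Nash value $V^\dagger$ \citep{liu2026a} are defined backward by
\[
V^*(s)=\max_{\mu}\min_b\ \E_{a\sim\mu,\,o\sim P(\cdot|s,a,b)}[r+V^*(s')],\qquad
V^\dagger(s)=\max_{\mu}\min_{k\le K}\ \E_{a\sim\mu,\,o\sim q_k(\cdot|s,a)}[r+V^\dagger(s')],
\]
where $\mu$ ranges over distributions on $\cA$. By induction $V^\dagger\ge V^*$, so
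\[
\Reg(K):=\sum_{k=1}^K\big(V^*(s_1)-J_k\big)\ \le\ \Reg^\dagger(K):=\sum_{k=1}^K\big(V^\dagger(s_1)-J_k\big).
\]
For uninformed games we prove upper bounds on $\Reg^\dagger$ and a lower bound on $\Reg$. The results therefore hold for both notions.

For $s\in\cS_h$ let $\cG_s=\{0,\frac1K,\frac2K,\dots,H-h+1\}$, and let $\cV=\prod_s\cG_s$. For a function $V$ on states, write
\[
\Delta_V(s,o)=r+V(s')-V(s).
\]
If $V\in\cV$, then $|\Delta_V|\le H$. All that we use about $V^\dagger$ is the following fact.

\begin{lemma}\label{lem:grid}
For every realization of $\nu_1,\dots,\nu_K$ there are $V^\circ\in\cV$ and a Markov policy $\mu^\circ$ such that $V^\circ(s_1)\ge V^\dagger(s_1)-H/K$ and
\[
\E_{a\sim\mu^\circ(\cdot|s),\,o\sim q_k(\cdot|s,a)}\,\Delta_{V^\circ}(s,o)\ge0\qquad\text{for all }s\text{ and }k.
\]
\end{lemma}

\section{Related Work}

\paragraph{Multi-task Confidence Sets} \citet{hu2021} extended the self-normalized bound of \citet{abbasi2011} to a sum over tasks with a shared low-rank representation. Lemmas~\ref{lem:joint} and~\ref{lem:radii} follow their scheme with different shared objects. In tabular RL, \citet{zhang2024} used a related argument, a single union bound over all histories of visit counts. Section~\ref{sec:informed} adapts their argument to games.

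\paragraph{Uninformed Markov Games} \citet{tian2021} obtained $\Reg(K)=\tilde O(H^2(SA)^{1/3}K^{2/3})$ with a variant of V-learning \citep{bai2020b}. \citet{liu2026a} introduced the empirical Nash value and proved bounds that improve when the opponent changes slowly. \citet{appel2025} obtained $\sqrt K$ regret for robust tabular MDPs, without an efficient algorithm, using a market of bettors whose prices solve a fixed-point problem. The closest work is \citet{liu2026b}, discussed above. The lower bound that they quote comes from single-agent MDPs \citep{domingues2021}.

\paragraph{Informed Markov Games} Learning against an arbitrary, observed opponent goes back to \citet{brafman2002}. Regret bounds were given by \citet{wei2017}, \citet{xie2020} and \citet{tian2021}, and they grow with the product $AB$. When the learner controls both players, the sample complexity depends only on $A+B$ \citep{bai2020b}. We know of no earlier lower bound showing that the product is needed against an arbitrary opponent.

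\paragraph{Tools from Other Problems} Algorithm~\ref{alg:opt} uses defensive forecasting \citep{vovk2005} in the manner of \citet{appel2025}, the feel-good term of \citet{zhang2022}, and a log-barrier on occupancy measures \citep{lee2020,levy2023}. Algorithm~\ref{alg:poly} combines Exp3-IX \citep{neu2015} with the reweighting method of \citet{clarkson1995}. Our lower bound joins a sequence of hard bandit problems, as in \citet{besbes2014}, by the path-copying method for persistent search trees \citep{sarnak1986}.

\section{Main Results for Uninformed Games}\label{sec:uninformed}

\subsection{Construction of the Joint Confidence Bound}

A \emph{hypothesis} is a pair $f=(V,\pi)\in\cF:=\cV\times\cA^{\cS}$. It consists of a shared value function and one action for each state. Fix $\delta\in(0,1)$ and set
\[
L=S\log\big(A(HK+1)\big)+\log\frac2\delta,\qquad
\eta=\sqrt{\frac{L}{40H^2SAK}},\qquad \beta=80\eta H^2,\qquad \tau=\frac1{2K}.
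\]
Then $L\ge\log(2|\cF|/\delta)$. We may assume $K\ge160SAL$, since otherwise the trivial bound $HK$ already proves Theorem~\ref{thm:opt} below. This assumption gives $\eta H\le1/(80SA)$ and $\beta SA\le H$.

In each episode the learner forecasts the MDP that it will face. The forecast $p$ lies in the set $\cP$ of MDPs with $p(o\mid s,a)\ge\eta/(K|\cO_h|)$ for all $s\in\cS_h$, $a$ and $o$. Let $d^\mu_p(s,a)$ and $d^\mu_p(s)$ be the visit probabilities of a policy $\mu$ in $p$, and let $J_p(\mu)$ be its expected total reward. The learner plays
\begin{equation}\label{eq:barrier}
\mu_p=\arg\max_\mu\Big\{J_p(\mu)+\beta\sum_{s,a}\log d_p^\mu(s,a)\Big\},\qquad\text{and we write } d_p=d_p^{\mu_p}.
\end{equation}

A hypothesis $f=(V,\pi)$ is tested only at states where the forecast says that no action can sustain $V$. To make this rule continuous in $p$, define
\begin{gather*}
x(s,a)=\E_{o\sim p(\cdot|s,a)}\Delta_V(s,o),\qquad
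\sigma(a\mid s)=\frac{(x(s,a)+\tau)_+}{\max\{\tau,\ \sum_{a'}(x(s,a')+\tau)_+\}},\qquad
\phi(s)=1-\sum_a\sigma(a\mid s),\\
\pi_f(a\mid s)=\sigma(a\mid s)+\phi(s)\one\{a=\pi(s)\},\qquad
m_f(s,a)=d_p^{\pi_f}(s)\,\phi(s)\,\one\{a=\pi(s)\}.
\end{gather*}
Here $\pi_f$ is a Markov policy, and $m_f\le d_p^{\pi_f}$. Let
\[
C_{f,h}=\sum_{s\in\cS_h,\,a}\frac{d_p^{\pi_f}(s,a)}{d_p(s,a)},\qquad C_f=\sum_hC_{f,h}.
\]
Along a trajectory $(s_h,a_h,o_h)_{h\le H}$, the evidence for $f$ and its normalizer are
\[
Y_f=\sum_hy_h,\qquad Q_f=\sum_h\frac{C_f}{C_{f,h}}\,y_h^2,\qquad\text{where}\quad
y_h=\frac{2m_f(s_h,a_h)}{d_p(s_h,a_h)}\,\Delta_V(s_h,o_h).
\]
We write $Y_{k,f}$ and $Q_{k,f}$ for their values in episode $k$. The next lemma controls the evidence from all states at the single cost $L$. The forecasts need not be accurate.

\begin{lemma}\label{lem:joint}
Suppose that $p_k\in\cP$ is determined by the past and $\mu_k=\mu_{p_k}$. With probability at least $1-\delta/2$, there is $\pi\in\cA^{\cS}$ such that $f=(V^\circ,\pi)$ satisfies
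\[
\sum_{k=1}^K\big(Y_{k,f}+\eta Q_{k,f}\big)\ge-L/\eta .
\]
\end{lemma}

\subsection{Algorithm and Regret}

For a distribution $w$ on $\cF$ and a forecast $p$, define the following function of the trajectory:
\[
Z_{w,p}=\E_{f=(V,\pi)\sim w}\big[V(s_1)+Y_f+5\eta Q_f\big]-\sum_hr_h .
\]
It compares the growth of the hypotheses' weights with the learner's reward. The learner can keep it small in every environment at once.

\begin{lemma}\label{lem:forecast}
For every $w$ there is $p\in\cP$ such that, when $\mu_p$ is played in any MDP $q$,
\[
\E Z_{w,p}\le\beta SA+\frac{3H}{2K}.
\]
\end{lemma}

\begin{algorithm}[ht]
\caption{Joint Optimistic Forecasting}\label{alg:opt}
\begin{algorithmic}[1]
\State Set $w_1(f)=1$ for all $f\in\cF$.
\For{episode $k=1,\dots,K$}
\State Choose $p_k$ by Lemma~\ref{lem:forecast} for the normalized weights $w_k$, and play $\mu_{p_k}$.
\State For each $f=(V,\pi)$, set $w_{k+1}(f)=w_k(f)\exp\big(\eta\,(V(s_1)+Y_{k,f}+\eta Q_{k,f})\big)$.
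\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:opt}
Against any opponent, with probability at least $1-\delta$, Algorithm~\ref{alg:opt} satisfies
\[
\Reg^\dagger(K)\le30H\sqrt{SAKL}=\tilde O\big(HS\sqrt{AK}\big).
\]
\end{theorem}

The proofs are in Appendix~\ref{app:uninformed}. As in \citet{hu2021}, the regret is the geometric mean of two costs. The cost $L=\tilde O(S)$ of locating the shared object is paid once. The cost $H^2SAK$ comes from exploring all tasks. Summing worst-case variances over the layers would add a factor $H$ to the second cost. We avoid this by testing a hypothesis only where its forecast drift is negative, so that the loss in its expected evidence pays for its excess variance.

\subsection{A Polynomial-Time Algorithm}

Algorithm~\ref{alg:opt} enumerates $\cF$. Our efficient algorithm instead keeps one value $\theta(s)$ per state and runs a separate bandit learner at each state.

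The visits to a state $s$ are divided into \emph{segments}, during which $\theta(s)$ is constant. Each segment runs a fresh copy of Exp3-IX with parameter $\lambda$. That is, a visit with action $a_t$ and outcome $(r_t,s'_t)$ has loss and loss estimates
\[
\ell_t=1-\frac{r_t+\theta(s_t')}H\in[0,1],\qquad \tilde\ell_t(a)=\frac{\ell_t\one\{a_t=a\}}{\mu_t(a)+\lambda},
\]
and actions are drawn from $\mu_t(a)\propto\exp(-\lambda\sum_{j<t}\tilde\ell_j(a))$. Let $\iota=\log(2AHK/\delta)$. After the $n$th visit of a segment, the state \emph{raises an alarm} if
\begin{equation}\label{eq:alarm}
\sum_{t=1}^n\big(\theta(s)-r_t-\theta(s_t')\big)>H\Big(\frac{4\iota}\lambda+2\lambda An\Big).
\end{equation}
Each term uses the value of $\theta(s'_t)$ at the time of that visit. An alarm shows that $\theta(s)$ is too high, unless some value in the next layer is too low.

Lowering $\theta(s)$ by a small amount at every alarm preserves optimism, but it can take so many alarms that the regret is of order $K^{2/3}$. We instead skip a whole interval $I(s)$ of values, chosen to have small weight under a measure $w_s$ on $\cG_s$. This may break optimism at many states. However, if the initial state fails to meet an achievable target, then \emph{at least one} state has its true value in the last interval that it skipped. We do not know which state it is, so we double the weight of these intervals at all states and start again. This can happen only $\tilde O(S)$ times. Set
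\[
R=\lceil6S\log(HK+1)\rceil,\qquad \Xi=S^2R\iota .
\]

\begin{algorithm}[ht]
\caption{Joint Reweighted Value Descent}\label{alg:poly}
\begin{algorithmic}[1]
\State Set $u=H$.
\For{stage $T=1,2,4,\dots$, consisting of episodes $T,\dots,\min\{2T-1,K\}$}
\State Set $\lambda=\sqrt{\Xi/(AHT)}$ and $\epsilon=15H^{3/2}\sqrt{\Xi A/T}$.
\Loop\Comment{each pass is a \emph{run}; it is abandoned when the stage ends}
\State Set the target $c=u-\epsilon$, and set $w_s\equiv1$ on $\cG_s$ for all $s\ne s_1$.
\For{round $1,\dots,R$}
\State Set $\theta(s_1)=c$. For $s\ne s_1$, set $\theta(s)=\max\cG_s$ and $I(s)=\emptyset$.
\State Start a new segment at every state.
\Repeat
\State Play one episode with the local learners, and update them.
\For{each $s\neq s_1$ that raised an alarm, with $v=\theta(s)$}
\State Set $\theta(s)=\min\{v'\in\cG_s:\ v'<v,\ w_s((v',v))\le w_s(\cG_s)/(2S)\}$.
\State Set $I(s)=(\theta(s),v)\cap\cG_s$, and start a new segment at $s$.
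\EndFor
\Until{$s_1$ raises an alarm}
\State Double $w_s$ on $I(s)$ for every $s\ne s_1$.
\EndFor
\State Set $u=c$.
\EndLoop
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:poly}
Algorithm~\ref{alg:poly} uses $O(SHK+SA)$ arithmetic operations per episode. Against any opponent, with probability at least $1-\delta$,
\[
\Reg^\dagger(K)=O\Big((HS)^{3/2}\sqrt{AK\log(HK+1)\log(2AHK/\delta)}\Big).
\]
\end{theorem}

\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
Let $D=1+\lceil\log_AS\rceil$, and suppose that $2(D+1)\le H\le S/4$. For every $B,K\ge1$ and every learner, there are a game and an opponent such that
\[
\E\Reg(K)\ge c_0H\min\Big\{K,\ (SA)^{1/3}K^{2/3},\ \sqrt{SA\min\{B,S/D\}K}\Big\},
\]
where $c_0>0$ is an absolute constant. The opponent's actions are fixed in advance and may be shown to the learner.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The opponent presents a sequence of tasks. In each task the learner must find one good action at one leaf of a tree with $\Theta(S)$ leaves. The tasks share almost all of their states: the next tree is obtained by copying only the path to the good leaf. The opponent then makes all leaves of the new tree slightly worse, and compensates for this at the initial state. The old good leaf is retired with its value intact, so one stationary policy solves every task. The learner, however, must search the whole tree again. Each search uses up only $D$ states, so there can be about $S/D$ of them.

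\begin{corollary}\label{cor:uninformed}
Under the conditions of Theorem~\ref{thm:lower}, if $B\ge S$ and $K\ge S^4A$, then the minimax expected regret in uninformed games is $\tilde\Theta(HS\sqrt{AK})$.
\end{corollary}

This follows from Theorem~\ref{thm:lower} and from Theorem~\ref{thm:opt} with $\delta=1/(2K)$. For $B\geq S$ and $SA\le K\le S^4A$, the lower bound is $\tilde\Omega(H(SA)^{1/3}K^{2/3})$. In that range the $K^{2/3}$ bound of \citet{tian2021} is optimal up to $H$ and logarithmic factors.

\section{Main Results for Informed Games}\label{sec:informed}

\subsection{Algorithm}

When the opponent's actions are observed, the outcomes of each triple $z=(s,a,b)$ are i.i.d. For $0\le j\le\lfloor\log_2K\rfloor$, let \emph{batch} $(z,j)$ consist of outcomes number $2^j,\dots,2^{j+1}-1$ of $z$. There are $N=SAB(1+\lfloor\log_2K\rfloor)$ batches, and they play the role of tasks. In this section let $\iota=\log(6NHK)$.

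For a batch $i$ with size $n$ and empirical distribution $\hat P_i$, and for $y:\cO_h\to[0,H]$, define
\[
F_i(y)=\max\big\{\E_qy:\ q\ll\hat P_i,\ \chi^2(q\,\|\,\hat P_i)\le\rho\big\}+3\rho H,\qquad\rho=\frac{2\iota}n .
\]
This is the $\chi^2$ form of a variance bonus \citep{namkoong2017}, and it is monotone in $y$. Given a set $I$ of batches, define $\bar Q^I$ and $\bar V^I$ backward. Let $y^I(o)=r+\bar V^I(s')$. For $z=(s,a,b)$ with $s\in\cS_h$, put
\[
\bar Q^I(z)=\min\{H-h+1,\ F_i(y^I)\},\qquad \bar V^I(s)=\max_\mu\min_b\E_{a\sim\mu}\bar Q^I(s,a,b),
\]
where $i$ is the largest batch of $z$ in $I$. If there is no such batch, put $\bar Q^I(z)=H-h+1$. In episode $k$ the learner plays the maximin strategies for the set $I_k$ of completed batches. They are computed by solving polynomially many small convex programs.

\subsection{Regret Bound}

The shared object is now the order in which the batches are completed. We bound the sum of the confidence radii, and make no claim about any single one.

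\begin{lemma}\label{lem:radii}
With probability at least $1-1/(2HK)$, there are numbers $\zeta_i\ge0$ with $\sum_i\zeta_i=O(N\iota)$ such that the following holds. For every batch $i=(z,j)$, with size $n$ and $P=P(\cdot\mid z)$, and for every $y=y^{I_k}$,
\begin{equation}\label{eq:radii}
\E_{\hat P_i}y-\E_Py\le\sqrt{\frac{2\zeta_i\Var_P(y)}n}+\frac{\zeta_iH}n,\qquad
\Var_{\hat P_i}(y)\le2\Var_P(y)+\frac{\zeta_iH^2}n .
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:informed}
In an informed game, against any opponent and for every $K$, this algorithm satisfies $\E\Reg(K)=\tilde O(H\sqrt{SABK})$.
\end{theorem}

The proofs are in Appendix~\ref{app:informed}.

\subsection{Lower Bound}

Theorem~\ref{thm:lower} holds when the opponent is observed, and Algorithm~\ref{alg:opt} can simply ignore the extra observations. Together with Theorem~\ref{thm:informed}, this gives the following result.

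\begin{corollary}
Under the conditions of Theorem~\ref{thm:lower}, if $K\ge SA\min\{B,S\}^3$, then the minimax expected regret in informed games is $\tilde\Theta\big(H\sqrt{SA\min\{B,S\}K}\big)$.
\end{corollary}

\section{Conclusion}

We determined the minimax regret for large $K$, up to logarithmic factors, of uninformed Markov games with many opponent actions and of informed Markov games with any number of them. We also showed that $\sqrt K$ regret is attainable in uninformed games in polynomial time.

Several questions remain. Our efficient algorithm is a factor $\sqrt{HS}$ above the minimax rate. In the $K^{2/3}$ regime the dependence on $H$ is not determined. Finally, our hard games have horizon at least logarithmic in $S$ and layers of unequal size, so smaller regret may be possible for constant horizons or for balanced layers.

\appendix
\section*{Appendices}

\section{Omitted Proofs in Section~\ref{sec:uninformed}}\label{app:uninformed}

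\subsection{Proof of Lemma~\ref{lem:grid} and First Step Analysis}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
Let $\mu^\circ$ attain the maxima in the definition of $V^\dagger$. For $s\in\cS_h$, let $V^\circ(s)$ be the largest point of $\cG_s$ that is at most $\max\{0,V^\dagger(s)-(H-h)/K\}$. Then $V^\circ\ge V^\dagger-(H-h+1)/K$ on $\cS_h$, for every $h\le H+1$. Hence, for $s\in\cS_h$, the mean of $r+V^\circ(s')$ under $\mu^\circ$ and $q_k$ is at least $V^\dagger(s)-(H-h)/K$. This mean is also nonnegative, so it is at least $V^\circ(s)$.
\end{proof}

We use the following form of the law of total variance twice.

\begin{lemma}\label{lem:variance}
Let $0\le V\le H-h+1$ on each $\cS_h$. Consider a Markov policy in an MDP such that $\E[\Delta_V(s_h,o_h)\mid s_h]\ge-e(s_h)$, where $e\ge0$. Let $\bar e=\E\sum_he(s_h)$. Then
\[
V(s_1)\le\E\sum_hr_h+\bar e,\qquad \E\sum_h\Delta_V(s_h,o_h)^2\le H^2+2H\bar e .
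\]
\end{lemma}
\begin{proof}
Put $X_h=r_1+\dots+r_{h-1}+V(s_h)\in[0,H]$, so that $\Delta_h:=\Delta_V(s_h,o_h)=X_{h+1}-X_h$. Summing over $h$ proves the first claim. For the second, sum the identity $\Delta_h^2=X_{h+1}^2-X_h^2-2X_h\Delta_h$, and note that $\E[X_h\Delta_h]\ge-H\,\E e(s_h)$ by the Markov property.
\end{proof}

\begin{lemma}\label{lem:coverage}
The policy $\mu_p$ is unique and continuous in $p\in\cP$, and $d_p>0$. For every $f$ and every trajectory,
\begin{equation}\label{eq:coverage}
\beta C_f\le\beta SA+J_p(\mu_p)-J_p(\pi_f),\qquad C_f\le\frac1{40\eta H},\qquad Y_f^2\le Q_f\le\frac1{400\eta^2}.
\end{equation}
\end{lemma}
\begin{proof}
For fixed $p$, the occupancy measures form a compact convex set, on which the objective in \eqref{eq:barrier} is strictly concave where it is finite. It is finite for the uniform policy, because $p$ has full support. Hence the optimal occupancy measure is unique and positive, and it determines the policy. The objective is jointly continuous in $(\mu,p)$ as a function into $[-\infty,\infty)$. So if $p_n\to p$, every limit point of $\mu_{p_n}$ is optimal for $p$, which proves continuity.

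The derivative of the objective at $d_p$ in the direction $d_p^{\pi_f}-d_p$ equals $J_p(\pi_f)-J_p(\mu_p)+\beta(C_f-SA)$, and it is nonpositive. This is the first inequality. Since $\beta SA\le H$, it gives $C_f\le2H/\beta=1/(40\eta H)$. Cauchy--Schwarz and $\sum_hC_{f,h}/C_f=1$ give $Y_f^2\le Q_f$. Finally, $|y_h|\le2HC_{f,h}$, so $Q_f\le4H^2C_f^2\le1/(400\eta^2)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:joint}}

\begin{proof}
Fix $f$. We have $e^{-t-t^2}\le1-t$ for $|t|\le1/2$. By \eqref{eq:coverage},
\[
\E_k\exp\big(-\eta Y_{k,f}-\eta^2Q_{k,f}\big)\le1-\eta\,\E_kY_{k,f}\le\exp(-\eta\,\E_kY_{k,f}).
\]
Apply Markov's inequality to the resulting supermartingale, and take a union bound over $\cF$. With probability at least $1-\delta/2$,
\begin{equation}\label{eq:allf}
\sum_k\big(Y_{k,f}+\eta Q_{k,f}\big)\ge\sum_k\E_kY_{k,f}-L/\eta\qquad\text{for all }f\in\cF.
\end{equation}

Now fix a realization on which \eqref{eq:allf} holds, and with it $V^\circ$ and $\mu^\circ$. For $f=(V^\circ,\pi)$, the factor $\mu_k(a\mid s)$ cancels against $d_{p_k}(s,a)=d_{p_k}(s)\mu_k(a\mid s)$, and we get
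\[
\E_kY_{k,f}=2\sum_s\frac{d_{q_k}^{\mu_k}(s)}{d_{p_k}(s)}\;d_{p_k}^{\pi_f}(s)\,\phi(s)\;\E_{o\sim q_k(\cdot|s,\pi(s))}\Delta_{V^\circ}(s,o).
\]
Draw $\pi(s)\sim\mu^\circ(\cdot\mid s)$ independently for all $s$. The number $\phi(s)$ does not depend on $\pi$, and $d_{p_k}^{\pi_f}(s)$ depends only on $\pi$ in earlier layers. By Lemma~\ref{lem:grid}, every summand therefore has a nonnegative average over $\pi$. Hence some $\pi$ satisfies $\sum_k\E_kY_{k,f}\ge0$, and \eqref{eq:allf} completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:forecast}}

\begin{proof}
\emph{Step 1: the forecast is correct.} Suppose that $\mu_p$ is played in $p$ itself, and fix $f=(V,\pi)$. By construction, $\sigma(a\mid s)>0$ implies $x(s,a)>-\tau$. Also, $\phi(s)>0$ implies $x(s,a)<0$ for all $a$. Hence
\[
\Gamma:=-\sum_{s,a}m_f(s,a)\,x(s,a)\ge0,\qquad \E Y_f=-2\Gamma .
\]
Apply Lemma~\ref{lem:variance} to $\pi_f$ in $p$, with $e(s)=\tau-\phi(s)x(s,\pi(s))$ and $\bar e=H\tau+\Gamma$. Since $2\tau\le1$, we obtain
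\[
V(s_1)\le J_p(\pi_f)+\Gamma+H\tau,\qquad
\sum_{s,a}d_p^{\pi_f}(s,a)\,\E_{o\sim p(\cdot|s,a)}\Delta_V(s,o)^2\le2H^2+2H\Gamma .
\]
On layer $h$ we have $m_f^2/d_p\le C_{f,h}\,d_p^{\pi_f}$. Thus $\E Q_f\le4C_f(2H^2+2H\Gamma)$. By \eqref{eq:coverage},
\[
5\eta\,\E Q_f\le40\eta H^2C_f+40\eta HC_f\Gamma\le\beta C_f+\Gamma .
\]
When we add the three estimates, the terms in $\Gamma$ cancel:
\[
V(s_1)+\E Y_f+5\eta\,\E Q_f\le J_p(\pi_f)+\beta C_f+H\tau\le J_p(\mu_p)+\beta SA+H\tau .
\]
Averaging over $f\sim w$ gives $\E Z_{w,p}\le\beta SA+H\tau$.

\emph{Step 2: a forecast that is its own worst case.} Up to an additive constant, $Z_{w,p}=\sum_hz_p(s_h,a_h,o_h)$ for a function $z_p$. This function is continuous in $p$, by Lemma~\ref{lem:coverage} and because $C_{f,h}\ge1$. Set $U_p(\bot)=0$, and define backward
\[
U_p(s)=\sum_a\mu_p(a\mid s)\max_{q\in\cP}\ \E_{o\sim q(\cdot|s,a)}\big[z_p(s,a,o)+U_p(s')\big].
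\]
Let $\Phi(p)$ be the set of $q\in\cP$ that attain all these maxima. The set $\cP$ is a product of polytopes, one for each $(s,a)$, and the objectives are linear in $q$ and continuous in $p$. So $\Phi(p)$ is nonempty and convex, and $\Phi$ has a closed graph. Kakutani's theorem gives $p\in\Phi(p)$. By dynamic programming, this $p$ maximizes the mean of $Z_{w,p}$ under $\mu_p$ among all MDPs in $\cP$. The bound of Step~1 therefore holds in every $q\in\cP$.

\emph{Step 3: arbitrary MDPs.} Mixing each kernel of an arbitrary $q$ with the uniform distribution, with weight $\eta/K$, gives an MDP in $\cP$. This changes the law of the trajectory by at most $H\eta/K$ in total variation. By \eqref{eq:coverage} and $H\le1/(80\eta)$, the values of $Z_{w,p}$ lie in an interval of length at most $1/\eta$. So the mean changes by at most $H/K$, and $H\tau+H/K=3H/(2K)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}

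\begin{proof}
Let $g=V(s_1)+Y_{k,f}+\eta Q_{k,f}$. By \eqref{eq:coverage}, $|\eta g|\le1$ and $g^2\le3H^2+4Q_{k,f}$. Using $e^t\le1+t+t^2$ for $|t|\le1$, we get
\[
e^{\eta g}\le1+\eta\big(V(s_1)+Y_{k,f}+5\eta Q_{k,f}\big)+3\eta^2H^2 .
\]
Let $W_k=\sum_fw_k(f)$. Average the last inequality with weights $w_k/W_k$ and apply Lemma~\ref{lem:forecast} with $q=q_k$. This gives
\[
\E_kW_{k+1}\le W_k\exp\big(\eta(J_k+\kappa)\big),\qquad\kappa=\beta SA+3\eta H^2+\frac{3H}{2K}.
\]
Since $W_1=|\cF|$, Markov's inequality shows that with probability at least $1-\delta/2$,
\[
\eta^{-1}\log W_{K+1}\le\sum_kJ_k+K\kappa+L/\eta .
\]
On the event of Lemma~\ref{lem:joint}, the weight of the single hypothesis $(V^\circ,\pi)$ already gives
\[
\eta^{-1}\log W_{K+1}\ge KV^\circ(s_1)-L/\eta\ge KV^\dagger(s_1)-H-L/\eta .
\]
Therefore $\Reg^\dagger(K)\le2L/\eta+83\eta H^2SAK+\frac52H\le30H\sqrt{SAKL}$.
\end{proof}

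\subsection{Proof of Theorem~\ref{thm:poly}}

Each episode updates $H$ local learners and scans each of the $S$ grids at most a constant number of times, which gives the running time. A state with $\theta(s)=0$ never raises an alarm, so the update of $\theta(s)$ is well defined.

\begin{lemma}\label{lem:alarm}
With probability at least $1-\delta/2$, the following holds for every segment of every state $s$. If $\theta(s)\le V^\circ(s)$, and $\theta\ge V^\circ$ on the next layer throughout the segment, then the segment raises no alarm.
\end{lemma}
\begin{proof}
If $\lambda A>1$, then \eqref{eq:alarm} is impossible, so assume $\lambda A\le1$. We follow \citet{neu2015}. Let $\bar\ell_t(a)$ be the conditional mean of $\ell_t$ if action $a$ is played. With $v=\lambda\ell_t\one\{a_t=a\}/\mu_t(a)$, we have $\lambda\tilde\ell_t(a)\le v/(1+v)\le\log(1+v)$. So the conditional mean of $\exp(\lambda\tilde\ell_t(a))$ is at most $\exp(\lambda\bar\ell_t(a))$. Apply Ville's inequality, and take a union bound over the $A$ actions and the $HK$ steps at which a segment can have its first visit. With probability at least $1-\delta/2$, for all segments, all $a$ and all $n$,
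\[
\sum_{t\le n}\tilde\ell_t(a)\le\sum_{t\le n}\bar\ell_t(a)+\iota/\lambda .
\]
Note that $\sum_a\mu_t(a)\tilde\ell_t(a)=\ell_t-\lambda\sum_a\tilde\ell_t(a)$ and $\mu_t(a)\tilde\ell_t(a)^2\le\tilde\ell_t(a)$. The usual bound for exponential weights then gives, for every $a$,
\[
\sum_{t\le n}\ell_t\le\sum_{t\le n}\tilde\ell_t(a)+\frac{\log A}\lambda+\frac{3\lambda}2\sum_{a'}\sum_{t\le n}\tilde\ell_t(a')
\le\sum_{t\le n}\bar\ell_t(a)+\frac{4\iota}\lambda+2\lambda An .
\]
Under the hypotheses of the lemma, Lemma~\ref{lem:grid} gives $\sum_a\mu^\circ(a\mid s)\bar\ell_t(a)\le1-\theta(s)/H$. Averaging over $a\sim\mu^\circ(\cdot\mid s)$ and multiplying by $H$ rules out \eqref{eq:alarm}.
\end{proof}

From now on we assume that the event of Lemma~\ref{lem:alarm} holds.

\begin{lemma}\label{lem:rounds}
A run with target $c\le V^\circ(s_1)$ completes fewer than $R$ rounds. In particular, $u\ge V^\circ(s_1)$ at all times.
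\end{lemma}
\begin{proof}
Consider a completed round of such a run. Call $s\ne s_1$ \emph{low} if $\theta(s)<V^\circ(s)$. No state is low when the round starts, and a low state stays low until the round ends. Since $s_1$ raised an alarm, Lemma~\ref{lem:alarm} shows that some state is low at the end of the round.

Choose a low state $s$ in the deepest layer that contains one. No state in the next layer was ever low in this round. Let $v$ be the value of $\theta(s)$ just before its last alarm. Lemma~\ref{lem:alarm} gives $v>V^\circ(s)$, and hence $V^\circ(s)\in I(s)$.

Each completed round therefore at least doubles $\prod_{s\neq s_1}w_s(V^\circ(s))$. It multiplies $\prod_{s\neq s_1}w_s(\cG_s)$ by at most $(1+\frac1{2S})^S\le e^{1/2}$. After $j$ rounds we have $2^j\le(HK+1)^Se^{j/2}$, so $j<6S\log(HK+1)\le R$.
\end{proof}

\begin{lemma}\label{lem:run}
A run that lasts $n$ episodes in stage $T$ satisfies $\sum_k(c-G_k)\le(T+n)\epsilon$, where the sum is over its episodes.
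\end{lemma}
\begin{proof}
If $\theta(s)$ falls from $v$ to $v'>0$, then $w_s([v',v))>w_s(\cG_s)/(2S)$, by the minimality of $v'$. Within a round these intervals are disjoint. So each value is lowered at most $2S$ times per round, and the run has at most $3S^2R$ segments.

For a segment with $n'$ visits, the left side of \eqref{eq:alarm} is at most $H(5\iota/\lambda+2\lambda An')$. This is trivial if $\lambda A>1$. Otherwise it holds because there was no alarm before the last visit, which adds at most $H\le H\iota/\lambda$.

The function $\theta$ is constant during an episode, so the terms $\theta(s_h)-r_h-\theta(s_{h+1})$ of episode $k$ sum to $c-G_k$. Summing over segments gives
\[
\sum_k(c-G_k)\le15H\Xi/\lambda+2\lambda AH^2n\le T\epsilon+n\epsilon . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $u_k$ be the value of $u$ after episode $k$, and let $\Psi_k=ku_k-\sum_{j\le k}G_j$. Then
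\[
\Psi_k-\Psi_{k-1}=(u_{k-1}-G_k)-k(u_{k-1}-u_k).
\]
By Lemma~\ref{lem:run}, the first term sums to at most $(T+2n)\epsilon$ over a run of $n$ episodes in stage $T$. Every run of the stage except possibly the last lowers $u$ by $\epsilon$ at a time $k\ge T$. The second term then subtracts at least $T\epsilon$. So $\Psi$ grows by at most $3T\epsilon=45H^{3/2}\sqrt{\Xi AT}$ in stage $T$, and $\Psi_K\le154H^{3/2}\sqrt{\Xi AK}$.

By Lemmas~\ref{lem:grid} and~\ref{lem:rounds}, $KV^\dagger(s_1)\le Ku_K+H$. By Azuma's inequality, $\sum_k(G_k-J_k)\le H\sqrt{2K\log(2/\delta)}$ with probability at least $1-\delta/2$. Thus
\[
\Reg^\dagger(K)\le154H^{3/2}\sqrt{\Xi AK}+H+H\sqrt{2K\log(2/\delta)} . \qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Set $\ell=\lfloor S/8\rfloor$ and $n=\ell A$, and define
\[
\bar m=\min\Big\{B,\Big\lfloor\frac S{4D}\Big\rfloor\Big\},\quad
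m=\min\big\{\bar m,\lceil(K/n)^{1/3}\rceil\big\},\quad
T=\Big\lfloor\frac Km\Big\rfloor,\quad
\epsilon=\min\Big\{\frac1{2m},\frac1{10}\sqrt{\frac nT}\Big\}.
\]
The hypotheses give $n\ge\max\{4,SA/16\}$, $\bar m\ge\min\{B,S/(8D)\}$ and $mT\ge K/2$. For $0\le b\le m$ let $\alpha_b=\frac34-b\epsilon\in[\frac14,\frac34]$. Let $H'=H-D-1\ge H/2$.

\subsection{The Hard Games}

\paragraph{Chains.} A good chain and a bad chain each have one state in each of the layers $2,\dots,H$. A chain is never left. The good states in layers $D+2,\dots,H$ give reward $1$, and all other rewards are $0$. The total reward is thus $H'$ if the good chain is entered by layer $D+2$.

\paragraph{Trees.} Take an abstract tree with levels $1,\dots,D$, where level $j$ has $\lceil\ell/A^{D-j}\rceil$ \emph{positions}. Number positions and actions from $0$. Action $a$ at position $x$ leads to position $Ax+a$ of the next level, or to the last position of that level if $Ax+a$ is too large. The tree has one root, $\ell$ leaves and at most $2\ell+D$ positions.

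Draw pairs $(x_1,a_1),\dots,(x_m,a_m)$ independently and uniformly from the $n$ pairs of a leaf and an action. \emph{Version} $i$ of the tree assigns a state $v_i(x)$ in layer $j+1$ to each position $x$ of level $j$. Version $1$ uses distinct states. Version $i+1$ agrees with version $i$, except that the $D$ positions on the path to $x_i$ receive new states.

If $x$ is not a leaf, action $a$ moves from $v_i(x)$ to $v_i(x')$, where $x'$ is the corresponding child. The opponent has no influence on this move. The rule is consistent across versions, because a position receives a new state whenever one of its children does. The number of states is at most $2H+2\ell+mD\le S$, and we pad with unreachable states.

\paragraph{The opponent's actions.} The opponent has actions $b\in[m]$, and any further actions are copies of $m$. At $s_1$, action $b$ leads to the root of version $b$ with probability $\frac12$, to the good chain with probability $\frac12(1-\alpha_{b-1})$, and otherwise to the bad chain.

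At a leaf state, action $b$ leads to the good chain with probability $\alpha_b$ and otherwise to the bad chain, with one exception. If the learner plays $a_i$ at $v_i(x_i)$ and $b\ge i$, then the probability is $\alpha_{i-1}$. This is well defined, because $v_i(x_i)$ belongs to no later version.

\begin{lemma}\label{lem:value}
$V^*(s_1)\ge H'/2$.
\end{lemma}
\begin{proof}
The states on the path to $x_i$ in version $i$ belong to no later version, so these $m$ paths are disjoint. Hence one Markov policy can follow each of them and play $a_i$ at its end. There it enters the good chain with probability at least $\alpha_{i-1}$, whatever the opponent does, since $\alpha_b\ge\alpha_{i-1}$ for $b<i$. If the opponent plays $i$ at $s_1$, the good chain is entered with probability at least $\frac12(1-\alpha_{i-1})+\frac12\alpha_{i-1}=\frac12$.
\end{proof}

\subsection{Regret in the Hard Games}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
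Divide the first $mT$ episodes into $m$ phases of length $T$. The opponent plays $i$ at every state in phase $i$, and plays $m$ in any remaining episodes. In phase $i$, the only reachable tree states are those of version $i$. All of its leaf--action pairs have success probability $\alpha_i$, except $(x_i,a_i)$, which has $\alpha_i+\epsilon$. Let $\gamma_k\le\frac12$ be the conditional probability of playing that pair in episode $k$. By Lemma~\ref{lem:value},
\begin{equation}\label{eq:gap}
V^*(s_1)-J_k\ge\epsilon H'\big(\tfrac12-\gamma_k\big)\ge0 .
\end{equation}

The history before phase $i$ is independent of $(x_i,a_i)$. Condition on this history and on the earlier pairs. Let $N_j$ count the plays of leaf--action pair $j$ in phase $i$. Write $\E^j$ for expectation when $(x_i,a_i)=j$, and $\E^0$ for expectation when all pairs have success probability $\alpha_i$. Then $\sum_j\E^0N_j=T/2$. The KL divergence from the latter law to the former is $\E^0N_j\cdot\mathrm{kl}(\alpha_i,\alpha_{i-1})\le\frac{16}3\epsilon^2\,\E^0N_j$. By the inequalities of Pinsker and Jensen,
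\[
\frac1n\sum_j\E^jN_j\le\frac T{2n}+T\epsilon\sqrt{\frac{4T}{3n}}\le\frac T4 .
\]
By \eqref{eq:gap}, each phase has expected regret at least $\epsilon H'T/4$. Some choice of the pairs therefore gives $\E\Reg(K)\ge\epsilon HK/16$.

It remains to bound $\epsilon$. If $K\le n$, then $m=1$ and $\epsilon\ge\frac1{10}$. Otherwise $\frac1{2m}\ge\frac14(n/K)^{1/3}$, and $\sqrt{n/T}\ge\sqrt{nm/K}\ge\min\{\sqrt{n\bar m/K},(n/K)^{1/3}\}$. In both cases
\[
\epsilon\ge\tfrac1{10}\min\big\{1,\ (n/K)^{1/3},\ \sqrt{n\bar m/K}\big\}. \qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:informed}}\label{app:informed}

We may draw all batches in advance, and reveal the next outcome of a triple whenever it is played. The batches are then independent.

\subsection{Proof of Lemma~\ref{lem:radii}}

\begin{proof}
Fix an ordering of the $N$ batches. Let $\zeta_i$ be the least nonnegative number for which \eqref{eq:radii} holds with $y=y^I$, for all $N+1$ prefixes $I$ of this ordering.

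For a batch $i$ in layer $h$, these functions $y^I$ depend only on batches in later layers. Condition on those batches. By Bernstein's inequality, the first bound in \eqref{eq:radii} fails at a given value $\zeta$ with probability at most $e^{-\zeta}$. The same is true of the second bound. To see this, put $X=(y-\E_Py)^2/H^2\in[0,1]$, and use $\E e^X\le e^{2\E X}$ and $\Var_{\hat P_i}(y)\le H^2\E_{\hat P_i}X$.

So $\zeta_i>\zeta$ has conditional probability at most $2(N+1)e^{-\zeta}$, and $e^{\zeta_i/2}$ has conditional mean at most $2N+3$. The radii within a layer are conditionally independent. Integrating out the layers from first to last gives
\[
\E\exp\Big(\frac12\sum_i\zeta_i\Big)\le(2N+3)^N .
\]
By Markov's inequality and a union bound over the $N!$ orderings, with probability at least $1-1/(2HK)$, every ordering satisfies $\sum_i\zeta_i\le2N\log(N(2N+3))+2\log(2HK)$. The sets $I_k$ are nested, so they are all prefixes of one ordering.
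\end{proof}

\subsection{Optimism}

For a batch $i$ with size $n$, write $\hat v=\Var_{\hat P_i}(y)$. We claim that
\begin{equation}\label{eq:F}
\sqrt{\rho\hat v}+2\rho H\le F_i(y)-\E_{\hat P_i}y\le\sqrt{\rho\hat v}+3\rho H .
\end{equation}
The upper bound is Cauchy--Schwarz. For the lower bound, take $q=\hat P_i$ if $\hat v\le\rho H^2$. Otherwise take the distribution with density $1+\sqrt{\rho/\hat v}\,(y-\E_{\hat P_i}y)$ with respect to $\hat P_i$.

For a fixed $y$ with values in $[0,H]$, the empirical Bernstein inequality \citep[Theorem~1]{audibert2009} states that $|\E_{\hat P_i}y-\E_Py|\le\sqrt{2\iota\hat v/n}+3\iota H/n$ with probability at least $1-3e^{-\iota}$. Apply it to $y^*=r+V^*(s')$. With probability at least $1-1/(2HK)$, every batch then satisfies $F_i(y^*)\ge\E_Py^*$. Since $F_i$ is monotone, backward induction gives $\bar V^I\ge V^*$ for every $I$ on this event.

\subsection{Regret Bound}

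\begin{proof}[Proof of Theorem~\ref{thm:informed}]
Let $z$ be the triple played at step $h$ of episode $k$, and write $P=P(\cdot\mid z)$. Define
\[
e_{kh}=\big(\bar Q^{I_k}(z)-\E_Py^{I_k}\big)_+,\qquad v_{kh}=\Var_P(y^{I_k}),\qquad E=\E\sum_{k,h}e_{kh}.
\]
The learner plays a maximin strategy, so $\bar V^{I_k}(s)$ is at most the mean of $\bar Q^{I_k}(s,a,b)$ under $\mu_k$ and $\nu_k$. Lemma~\ref{lem:variance} therefore applies to $\bar V^{I_k}$ in $q_k$, with $e(s)$ the conditional mean of $e_{kh}$ given $s_h=s$. Together with optimism, it gives
\[
\E\Reg(K)\le E+1,\qquad \E\sum_{k,h}v_{kh}\le H^2K+2HE .
\]

Suppose that the event of Lemma~\ref{lem:radii} holds, and that batch $i$ with size $n$ is in use for $z$. Combining \eqref{eq:radii} and \eqref{eq:F},
\[
e_{kh}\le3\sqrt{\frac{(\zeta_i+\iota)\,v_{kh}}n}+\frac{7(\zeta_i+\iota)H}n .
\]
A batch of size $n$ is in use for at most $2n$ visits, and each triple is visited at most once without a batch. Let $\Lambda=O(N\iota)$ be a deterministic upper bound on $\sum_i(\zeta_i+\iota)$. By Cauchy--Schwarz,
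\[
\sum_{k,h}e_{kh}\le HSAB+3\sqrt{2\Lambda\textstyle\sum_{k,h}v_{kh}}+14H\Lambda .
\]
Outside the event, the sum is at most $H^2K$. Taking expectations gives
\[
E\le3\sqrt{2\Lambda(H^2K+2HE)}+16H\Lambda,
\]
and hence $E=O(H\sqrt{\Lambda K}+H\Lambda)$. The regret is also at most $HK$, and $\min\{K,\Lambda\}\le\sqrt{\Lambda K}$. We conclude that $\E\Reg(K)=O(H\sqrt{\Lambda K})=\tilde O(H\sqrt{SABK})$.
\end{proof}

\end{document}
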